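# A Short Proof of the Support Reconstruction Conditions for Noisy Compressed Sensing With Joint Sparsity Model–2

Claude

*Autonomous unpublished manuscript*

*Abstract*—Park, Yu and Lee gave conditions on the number of measurements under which a joint typical decoder finds the common support of sparse vectors sampled by noisy joint sparsity model-2 (JSM-2). We give a short proof for the same decoder and with the same constants. One identity for the chi-square density replaces the moment generating functions and Chernoff optimizations of the original argument. The identity puts a vanishing factor in front of the union bound, so the remaining sum only has to stay bounded. The proof therefore reaches the stated thresholds, whereas the original argument uses a fixed margin above them. We also derive their necessary condition from a Gaussian symmetry, without Fano's inequality, and obtain the uniform lower bound 1/4 on the failure probability.

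*Index Terms*—chi-square distribution, compressed sensing, joint sparsity model–2, joint typicality, support set reconstruction.

## I. INTRODUCTION

Compressed sensing (CS) acquires a vector in $\mathbb R^N$ with $K$ nonzero entries through $M$ linear measurements. Once the positions of these entries are known, least squares estimates their values. The central question is thus how many measurements are needed to find the positions.

### A. Works on a Single Measurement Vector

Wainwright [3] analyzed exhaustive search, and Akçakaya and Tarokh [4] introduced a decoder based on joint typicality. Both sort the incorrect supports by their overlap with the correct one and apply chi-square tail bounds. Scarlett and Cevher [5] treated the problem by information spectrum methods.

### B. Works on JSM-2

In JSM-2 [6], $S$ vectors share one support, and each has its own sensing matrix. Park, Yu and Lee [1] extended the decoder of [4] to this model; see also their journal paper [2]. Their main result is that

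$$M-K\ \text{ of order }\ \frac KS\log\frac NK$$

is sufficient, with explicit constants. They also gave a necessary condition. Ramesh, Murthy and Tyagi [7] later studied the range $M<K$ with a different estimator. All our comparisons and statement numbers refer to the text [1].

### C. Motivation

The only proof of these sufficient conditions that we know is that of Park, Yu and Lee. It uses four lemmas, a theorem on Gaussian quadratic forms, three Chernoff optimizations and a separate limit computation for each regime. Moreover, its final bound need not vanish under the stated sublinear condition (Section IV-A). We want a shorter argument that proves the conditions exactly as stated.

### D. Contributions

Theorem 1 below consists of Theorems 1–3 of [1]. Its whole proof is Section II-C, Section III-A and Appendix A. It uses rotation invariance of Gaussian vectors, the chi-square density and variance, and the Markov and union bounds.

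The other results are supplements that this proof does not use. Theorem 2 gives a finite bound that is uniform in the signal to noise ratio. Theorem 3 gives the necessary condition [1, Theorem 4]. Proposition 1 shows that the exponential error bound of [1] is not lost.

## II. NOTATIONS, SYSTEM MODEL AND THE DECODER

### A. Notations

Logarithms are natural. A subscript $\mathcal J$ selects the entries of a vector, or the columns of a matrix, with indices in $\mathcal J$. The matrix $\mathbf Q(\mathbf F)$ projects orthogonally onto the orthogonal complement of the column space of $\mathbf F$. We write $R:=N/K$ and use the standard estimates

$$R^K\le\binom NK\le(eR)^K. \tag{1}$$

### B. System Model

The vectors $\mathbf x^1,\dots,\mathbf x^S\in\mathbb R^N$ all have support $\mathcal I$, where $|\mathcal I|=K\ge1$. Their nonzero entries have magnitude at least $x_{\min}>0$. The decoder knows the $M\times N$ matrices $\mathbf F^s$ and observes

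$$\mathbf y^s=\mathbf F^s\mathbf x^s+\mathbf w^s,\qquad s=1,\dots,S.$$

The matrix entries are $\mathcal N(0,1)$, the noise entries are $\mathcal N(0,\sigma^2)$, and all are independent. Let $\gamma:=x_{\min}^2/\sigma^2$, which is $\mathrm{SNR}_{\min}$ in [1]. By rescaling, we assume $\sigma=1$.

### C. Analysis of the Joint Typical Decoder

Let $M>K$ and $\rho>1$. As in [1], take $\delta=\rho^{-1}(1-K/M)x_{\min}^2$. Put

$$n:=S(M-K),\qquad d:=\frac\gamma\rho,\qquad t:=\frac{1-\rho^{-1}}{1+\gamma^{-1}},\qquad \upsilon:=\frac{-2}{\log(1-t)+t}.$$

The constants of [1] are $\upsilon_1=\upsilon(1+\log R)$ and $\upsilon_2=\upsilon$. Since $SM\delta=nd$, the test of [1] takes the following form.

***Definition 1***: A set $\mathcal J$ of $K$ indices is *typical* if every $\mathbf F^s_{\mathcal J}$ has rank $K$ and $|T_{\mathcal J}-1|<d$, where

$$T_{\mathcal J}:=\frac1n\sum_{s=1}^S\big\|\mathbf Q(\mathbf F^s_{\mathcal J})\mathbf y^s\big\|^2 .$$

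The rank condition holds almost surely. The decoder succeeds when $\mathcal I$ is the unique typical set, and $p_{err}$ is the probability that this does not happen.

***Lemma 1***: If $|\mathcal I\setminus\mathcal J|=k$, then $T_{\mathcal J}\ge(1+k\gamma)U_{\mathcal J}$, where $nU_{\mathcal J}$ is chi-square with $n$ degrees of freedom. Equality holds for $\mathcal J=\mathcal I$.

The next lemma uses the function

$$h(u):=(ue^{1-u})^{n/2},\qquad u\ge0,$$

which increases from $0$ to $1$ on $[0,1]$ and then decreases to $0$.

***Lemma 2***: Let $nU$ be chi-square with $n$ degrees of freedom, and let $0<\theta<1$. Then

$$\mathbb P\{|U-1|\ge d\}\le\frac{2}{d\sqrt{2n}},\qquad \mathbb P\{U\le\theta\}\le\frac{h(\theta)}{(1-\theta)\sqrt{2n}}.$$

Both lemmas are proved in Appendix A.

By Lemma 1, a set that misses $k\ge1$ indices of $\mathcal I$ can be typical only if $U_{\mathcal J}<\theta_k$, where

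$$\theta_k:=\frac{1+d}{1+k\gamma}\le\theta_1=1-t,\qquad h(\theta_1)=e^{-n/\upsilon}. \tag{2}$$

Lemma 2 and the union bound now give

$$p_{err}\le\frac1{\sqrt{2n}}\left(\frac2d+\frac Ht\right),\qquad H:=\sum_{\mathcal J\ne\mathcal I}h\big(\theta_{|\mathcal I\setminus\mathcal J|}\big). \tag{3}$$

## III. MAIN RESULTS

### A. Sufficient Conditions on M

***Theorem 1*** ([1, Theorems 1–3]): Fix $\rho>1$ and $\gamma>0$. Then $p_{err}\to0$ in each of the following cases.

(i) *Linear sparsity:* $N\to\infty$, $\lim K/N\in(0,1/2)$, and
$$M>K+\upsilon\frac KS\Big(1+\log\frac NK\Big).$$

(ii) *Sublinear sparsity:* $N\to\infty$, $K/N\to0$, and
$$M>K+\upsilon\frac KS\log\frac NK .$$

(iii) *Many measurement vectors:* $N$ and $K$ are fixed, $M\ge K+1$, and $S\to\infty$.

In (i) and (ii), $S$ may depend on $N$ in any way.

***Proof***: In every case $n\to\infty$. By (3), it suffices to show that $H$ stays bounded.

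By (1) and (2), $H\le(eR)^Ke^{-n/\upsilon}$. This is at most $1$ in case (i), and at most the constant $(eR)^K$ in case (iii).

In case (ii), the hypothesis gives $h(\theta_1)\le R^{-K}$. Since $\theta_2<\theta_1<1$, we have $h(\theta_2)=h(\theta_1)^\lambda$ with a constant $\lambda>1$ that depends only on $\rho$ and $\gamma$. At most $KN=K^2R$ sets miss exactly one index of $\mathcal I$, and every other incorrect set misses at least two. Using $K\le2^{K-1}$, we get

$$H\le K^2R\cdot R^{-K}+(eR)^KR^{-\lambda K}\le(4/R)^{K-1}+(eR^{1-\lambda})^K .$$

As $R\to\infty$, the right side is eventually at most $2$. ∎

### B. Discussion of the Sufficient Conditions

Theorem 1 holds $\gamma$ fixed, as the proofs in [1] do. Splitting $H$ at a later point removes this restriction from (i) and (ii). It also shows that the factor $1+\log(N/K)$ in (i) can be lowered to $\log(N/K)$.

***Theorem 2***: Suppose that $N\ge2K$ and $M\ge K+\upsilon\frac KS\log\frac NK$. Then

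$$p_{err}\le C_\rho\sqrt{\upsilon/n}\le\frac{C_\rho}{\sqrt{K\log(N/K)}},$$

where $C_\rho$ depends only on $\rho$.

***Proof***: We have $t\le\rho d$ and $1-t\ge1/\rho$. The latter gives

$$\frac2\upsilon=\sum_{j\ge2}\frac{t^j}{j}\le\frac{t^2}{2(1-t)}\le\frac{\rho t^2}2 .$$

Thus (3) yields $p_{err}\le(2\rho+H)\sqrt{\rho\upsilon/(8n)}$, and it remains to bound $H$ in terms of $\rho$.

Write $1/\theta_1=1+a$, so that $1+a\le\rho$, and let $L=\lceil3\rho^2\rceil$. By (2),

$$1/\theta_L\ge1+La\ge1+3a(1+a)^2\ge(1+a)^3 .$$

Hence $h(\theta_L)\le h(\theta_1^3)\le h(\theta_1)^3\le R^{-3K}$, where the middle step uses $1-\theta_1^3\le3(1-\theta_1)$. Since $R\ge2$, there are at most $(eR)^K\le R^{3K}$ sets in all. So those that miss more than $L$ indices contribute at most $1$ to $H$.

For $1\le k\le\min(K,L)$, the sets that miss exactly $k$ indices contribute at most

$$(KN)^kR^{-K}=K^{2k}R^{k-K}\le(2K^2)^L2^{-K}.$$

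Therefore $H\le1+L\sup_{K\ge1}(2K^2)^L2^{-K}$, which is finite and depends only on $\rho$. ∎

### C. Necessary Condition on M

Now let $M\ge1$ be arbitrary, and let $\hat{\mathcal I}$ be any decoder. Following [1, (43)], define

$$p^*_{err}:=\mathbb E_{\mathbf F}\sup_{\mathbf x}\mathbb P\{\hat{\mathcal I}\ne\mathcal I\mid\mathbf x,\mathbf F\}.$$

Here $\mathbf F$ collects the sensing matrices, and $\mathbf x$ ranges over all signals allowed in Section II-B.

***Theorem 3***: Every decoder satisfies

$$p^*_{err}\ge\frac12\left(1-\frac{(1+K\gamma)^{SM/2}}{\binom NK}\right). \tag{4}$$

In particular, $p^*_{err}>1/4$ under the hypothesis of [1, Theorem 4], namely

$$M<\frac{2K\log(N/K)-2\log2}{S\log(1+K\gamma)}. \tag{5}$$

***Proof***: Choose $\mathcal I$ uniformly at random, and set all nonzero signal entries to $x_{\min}$. It suffices to bound the average failure probability, and for this we may assume that the decoder is deterministic. Stack the measurements and the noise into $\mathbf y,\mathbf w\in\mathbb R^{SM}$, and put

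$$v:=1+K\gamma,\qquad A:=\exp\Big(\frac{\|\mathbf w\|^2}2-\frac{\|\mathbf y\|^2}{2v}\Big).$$

Given $\mathbf F$ and $\mathcal I$, the density of $\mathbf y$ multiplied by $A$ is $(2\pi)^{-SM/2}e^{-\|\mathbf y\|^2/(2v)}$. This function does not depend on $\mathcal I$, and its integral is $v^{SM/2}$. For each $\mathbf F$ the decision regions are disjoint, so

$$\mathbb E\big[A\,\mathbf 1\{\hat{\mathcal I}=\mathcal I\}\big]\le v^{SM/2}\Big/\binom NK .$$

Without conditioning, the pairs $(w_i,y_i/\sqrt v)$ are independent centered Gaussian pairs with unit variances. Swapping the two members of every pair preserves their joint law and turns $A$ into $1/A$. Hence

$$\mathbb E\frac1{1+A^2}=\mathbb E\frac{A^2}{1+A^2}=\frac12 .$$

Since $2A\le1+A^2$, we have $1\le\frac A2+\frac1{1+A^2}$. Integrating this over the event $\{\hat{\mathcal I}=\mathcal I\}$ bounds the success probability by $\frac12v^{SM/2}/\binom NK+\frac12$, which proves (4). Finally, (5) says that $v^{SM/2}<R^K/2$, so (1) gives $p^*_{err}>1/4$. ∎

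## IV. RELATIONS TO EXISTING RESULTS

### A. Relation to the Proof of Park, Yu and Lee [1]

Both proofs start from the union bound and the Gaussian law of the residuals. They then differ as follows.

| Task | In [1] | Here |
|---|---|---|
| Unequal signal energies | Block covariance matrix, Scharf's theorem, monotonicity in the least eigenvalue | One termwise inequality |
| Correct support | Two optimized Chernoff bounds and their comparison | Markov's inequality |
| Incorrect supports | A third optimized Chernoff bound | Integration of identity (7) |
| Passage to the limit | Exponent computations for both failure events in three regimes | Boundedness of one sum |

In our notation, the final bound of [1] is

$$p_{err}\le2h(1+d)+\binom NKh(1-t). \tag{6}$$

Take $S=1$, and let $M$ be the least integer allowed in case (ii). Then $n\le\upsilon K\log R+1$, so by (1) the last term of (6) is at least $e^{-1/\upsilon}$. The proof in [1] instead takes $M-K=cK\log R$ with a constant $c>\upsilon/S$.

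One could shorten [1] by quoting the textbook Chernoff bound $\mathbb P\{U\le\theta\}\le h(\theta)$, but this still gives only (6). Sorting by overlap does not repair it when $K=1$. The factor $1/\sqrt{2n}$ in (3) does, and it comes from the same calculation that gives the exponent. That calculation also recovers (6).

***Proposition 1***: Let $\epsilon(z):=\min\{1,1/(z\sqrt{2n})\}$. For all $M>K$,

$$p_{err}\le2\,\epsilon(d)\,h(1+d)+\binom NK\epsilon(t)\,h(1-t).$$

***Proof***: See Appendix B.

For the necessary condition, the Fano bound [1, (47)] falls to zero as $M$ approaches the right side of (5), while (4) stays above $1/4$. Far below that threshold, the Fano bound can be the larger of the two.

### B. Relation to Other Works

The individual tools are classical. The Gaussian reduction in Lemma 1 appears in [4, Lemma 3.3] for $S=1$ and in [1, Lemmas 3 and 4] in general. Counting supports by overlap follows [3] and [4], although Theorem 1 needs only two classes.

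Identity (7) is the gamma case of the mean deviation identities that go back to de Moivre; see Diaconis and Zabell [8]. The step from it to a tail bound imitates the usual proof of Mills' inequality.

In Theorem 3, comparison with an auxiliary output law is a standard converse technique [9], related to the approach of [5]. The variable $-\log A$ is a centered Gaussian information density. Its symmetry is known from Pinsker's representation [10, Sec. 9.6]; see also [11].

## V. CONCLUSIONS

The sufficient conditions of Park, Yu and Lee follow from the single inequality (3). Its prefactor vanishes as $S(M-K)$ grows, and each of their conditions keeps the remaining sum bounded. The same inequality gives a finite bound that is uniform in the signal to noise ratio. Their necessary condition follows from exchanging the noise with the normalized observation. We have not tried to find the optimal constants.

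## APPENDIX A
### PROOFS OF LEMMAS 1 AND 2

***Proof of Lemma 1***: Condition on $\mathbf F^1_{\mathcal J},\dots,\mathbf F^S_{\mathcal J}$. The projection $\mathbf Q(\mathbf F^s_{\mathcal J})$ annihilates the columns indexed by $\mathcal J$, so it has the same value at $\mathbf y^s$ as at

$$\mathbf F^s_{\mathcal I\setminus\mathcal J}\mathbf x^s_{\mathcal I\setminus\mathcal J}+\mathbf w^s\sim\mathcal N(\mathbf 0,\alpha_s\mathbf I_M),\qquad\alpha_s:=1+\|\mathbf x^s_{\mathcal I\setminus\mathcal J}\|^2\ge1+k\gamma .$$

These $S$ vectors are independent of each other and of the conditioning. Each projection has rank $M-K$. By rotation invariance, $nT_{\mathcal J}=\sum_s\alpha_sV_s$, where the $V_s$ are independent chi-square variables with $M-K$ degrees of freedom. Take $nU_{\mathcal J}=\sum_sV_s$. If $\mathcal J=\mathcal I$, every $\alpha_s$ equals $1$. ∎

***Proof of Lemma 2***: The variable $U$ has mean $1$ and variance $2/n$, so $\mathbb E|U-1|\le2/\sqrt{2n}$. Markov's inequality gives the first claim.

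The density $f(u)$ of $U$ is proportional to $u^{n/2-1}e^{-nu/2}$, and hence to $h(u)/u$. Since $h'(u)=\frac n2(1-u)h(u)/u$, there is a constant $c_n>0$ such that

$$(1-u)f(u)=c_nh'(u). \tag{7}$$

The function $h$ rises from $0$ to $1$ and returns to $0$. Integrating absolute values in (7) therefore gives $\mathbb E|U-1|=2c_n$, so $c_n\le1/\sqrt{2n}$. Integrating (7) over $(0,\theta)$ gives

$$(1-\theta)\,\mathbb P\{U\le\theta\}\le\int_0^\theta(1-u)f(u)\,du=c_nh(\theta),$$

which proves the second claim. ∎

## APPENDIX B
### PROOF OF PROPOSITION 1

Let $B_\theta=(0,\theta]$ for $0<\theta<1$, and $B_\theta=[\theta,\infty)$ for $\theta>1$. Then $\int_{B_\theta}|h'|=h(\theta)$. By (7), the ratio $\mathbb P\{U\in B_\theta\}/h(\theta)$ is the average of $c_n/|1-u|$ over $B_\theta$ with weight $|h'|$.

This average is at most $c_n/|1-\theta|$. It also increases as $\theta$ moves toward $1$, and its limit is a probability because $h(1)=1$. Therefore

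$$\mathbb P\{U\in B_\theta\}\le\epsilon(|1-\theta|)\,h(\theta). \tag{8}$$

By Lemma 1 and (8), each incorrect set is typical with probability at most $\epsilon(t)h(1-t)$.

For the correct set, apply (8) with $\theta=1+d$. If $d\ge1$, the lower tail has probability zero. If $d<1$, also apply (8) with $\theta=1-d$, and note that $h(1-d)\le h(1+d)$ because $\log\frac{1+d}{1-d}\ge2d$. The union bound gives the result. ∎
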